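# A Strongly Convergent Fictitious Play for Every Finite Discounted Zero-Sum Stochastic Game

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convergence theorems for fictitious play (FP) in stochastic games typically assume that every state keeps being visited, concern time averages, and give no rate. We remove these three limitations for finite discounted two-player zero-sum games. We use variants of FP in which exact best responses are recorded at random times, old records are gradually forgotten, and ties are broken in a fixed order. Nothing is assumed about the transitions. If players always best respond, then with high probability the empirical play at a state visited $n$ times has equilibrium gap $O(n^{-1/2}\log n)$, with a constant polynomial in the size of the game and the effective horizon. If players best respond with vanishing probability, flag those rounds, and otherwise resample their own record, then their period-by-period strategies converge to equilibrium almost surely, at rate $n^{-1/3+o(1)}$. With a confidence bonus, both results hold with high probability when payoffs and transitions are unknown.**

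***Index Terms*—Stochastic Games, Learning, Mixed Equilibria, Fictitious Play, Strong Convergence**

## I. Introduction

Players can learn a mixed equilibrium *weakly*, through the frequencies of their past actions, or *strongly*, through the strategies they use in each period. Fictitious play (FP) [1] learns only weakly. Swenson, Kar and Xavier [2], [3] made it strongly convergent in repeated normal-form games by a simple device: a player best responds with a probability that tends to zero, and otherwise samples from her own record of best responses. Their theorems give no rate.

In a stochastic game [4], actions also determine what the players get to see. A player who mostly repeats her past behavior may never reach the states that would show it to be wrong. Settling down thus appears to conflict with exploring. Analyses of FP in stochastic games usually set exploration aside by assuming that all states recur.

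Our main result is that no such assumption is needed in discounted zero-sum games. We combine the device of [2] with alternating turns, slow forgetting, and optimistic continuation values. We prove the following along a single trajectory.

- If players always best respond and only the recording is random, the gap at every state is $O(n^{-1/2}\log n)$ with high probability, where $n$ counts visits *to that state* (Theorem 1). The constant is polynomial.
- If players resample as in [2], the strategies in use are almost surely within $n^{-1/3+o(1)}$ of those prescribed by a stationary equilibrium (Theorem 2). Here the constant is random and depends on the game.
- Both statements extend, with high probability, to an unknown model (Theorem 3).

Theorem 2 rests on the fact that resampling itself explores. If a pair of actions is the pair of best responses at $M$ out of $L$ visits, each of the two actions gains empirical weight of order $M/L$. Independent resampling then produces the pair at least of order $M^3/L^2$ times. This cubic law is just enough to carry the exponent $1/3$ from one state to the next.

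FP was applied to stochastic games by Vrieze and Tijs [5], who update all states at each iteration. Continuous-time dynamics appear in [6] and smoothed dynamics in [7]. The closest work is that of Sayin, Parise and Ozdaglar [8], who prove asymptotic convergence of beliefs when every state is visited infinitely often. Even with one state, classical FP violates Karlin's conjectured rate $n^{-1/2}$ [9], [10], and it has no game-independent exponent [11].

Rates are known for regularized methods under the harder bandit feedback [12]–[14]. In particular, Cai et al. [13] bound the time-averaged gap along the path by $\tilde O(T^{-1/10})$ without assumptions on transitions. V-learning [15] outputs equilibria of episodic games at a square-root rate. To our knowledge, no game-independent exponent was known for FP with exact best responses in zero-sum stochastic games.

Several of our tools are borrowed. Monotone value estimates come from [5], [15], propagation of optimistic errors along the path from [15], and infrequent recomputation from [16]. Lemma 3 adapts the forward–backward martingale argument behind Carne–Varopoulos bounds [17], [18]. Subsampled FP was studied by Li and Tewari [19]. Their regret bound does not apply here, since a subsample that is not redrawn can fail against an adaptive opponent.

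Section II describes the model and proves weak convergence. Section III treats strong convergence, and Section IV concludes. Intermediate results are in the Appendix.

## II. Preliminaries

### A. Setup and Notation

The game has a finite state set $S$, finite action sets $A_1,A_2$, stage payoffs $u_1(s,a)=-u_2(s,a)\in[-1,1]$, transition probabilities $P(s'|s,a)$, and a discount factor $\gamma\in[0,1)$. Player $i$ maximizes the expectation of $(1-\gamma)\sum_t\gamma^{t-1}u_i(s_t,a(t))$. Play starts at an arbitrary state and is never reset. States and actions are observed. Until Section III-B, player $i$ knows $u_i$ and $P$.

Put $m=|A_1|+|A_2|$ and $H=1/(1-\gamma)$. Actions are identified with unit vectors, and payoff matrices are extended bilinearly. For $v\in\mathbb R^S$, write $P(s,a)v=\sum_{s'}P(s'|s,a)v(s')$ and
$$U_i[v](s,a)=(1-\gamma)u_i(s,a)+\gamma P(s,a)v.$$

By [4], there are unique vectors $v_1^*=-v_2^*\in[-1,1]^S$ with
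$$v_i^*(s)=\min_{p_{-i}}\max_{a_i}U_i[v_i^*](s,a_i,p_{-i}).$$
For a pair $p$ of mixed actions, define
$$\mathrm{gap}_s(p)=\sum_{i=1}^2\max_{a_i}U_i[v_i^*](s,a_i,p_{-i})\ge0,$$
and let $NE(s)$ be its zero set. A stationary profile is an equilibrium from every initial state exactly when it prescribes an element of $NE(s)$ at each $s$. Hoffman's error bound for linear inequalities [20] gives
$$d(p,NE(s))\le C_\Gamma\,\mathrm{gap}_s(p),\tag{1}$$
where $d$ is Euclidean distance and $C_\Gamma$ depends on the game.

Let $n_t(s)$ count the visits to $s$ in rounds $1,\dots,t$. Let $g_i(t)$ be the conditional law of $a_i(t)$ given the past and $s_t$. Play converges *strongly* if $d(g(t),NE(s_t))\to0$ almost surely (a.s.).

We use two tail bounds. Freedman's inequality [21] states that a martingale started at $0$, with increments bounded by $c$ and total conditional variance at most $V$, ends above $\sqrt{2Vx}+cx$ with probability at most $e^{-x}$.

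Next, let $\xi_t\in[0,2]$ be adapted, with conditional means $x_t$, and let $0<\lambda\le1/2$. With probability at least $1-\delta$,
$$(1-\lambda)\sum_{t\le T}x_t\le\sum_{t\le T}\xi_t+\lambda^{-1}\log(1/\delta)\quad\text{for all }T.\tag{2}$$
This is the maximal inequality for the supermartingale $\exp\big(\lambda\sum_{t\le T}((1-\lambda)x_t-\xi_t)\big)$.

The letters $C,c$ denote positive constants that may change between lines. They are absolute unless stated otherwise.

### B. Fictitious Play with Random Recording

The visits to each state are divided into consecutive *blocks* of even lengths $L_1,L_2,\dots$. Put $N_j=L_1+\dots+L_j$, and let $j(k)$ be the block containing visit $k$. Block $j$ has a recording probability $\rho_j\in(0,1/2]$. We require that $\ell_j:=\rho_jL_j$ satisfy
$$\ell_1\le40H,\qquad\ell_j\le\ell_{j+1}\le4\ell_j.$$
Put $\eta=1/(32H)$. The *checkpoints* are the integers obtained from $1$ by iterating $x\mapsto\lceil(1+\eta)x\rceil$.

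For each state $s$ and player $i$, the process keeps three objects:

- a tally $Z_i(s)\in\mathbb R_+^{A_i}$, initially any unit vector, with empirical distribution $q_i(s)=Z_i(s)/\|Z_i(s)\|_1$;
- a value estimate $v_i(s)$, initially $1$;
- a payoff matrix $Q_i(s,\cdot)$, initially $U_i[v_i](s,\cdot)$.

Suppose round $t$ is the $k$th visit to $s$, and let $j=j(k)$.

1. Each player finds the first maximizer $b_i$ of $Q_i(s,\cdot,q_{-i}(s))$ in a fixed ordering of $A_i$.
2. Player 1 is *on turn* if $k$ is odd, and player 2 otherwise. An independent coin $X\in\{0,1\}$ with mean $\rho_j$ is tossed.
3. The players play $a(t)=(b_1,b_2)$.
4. If $X=1$, the best response of the player on turn is added to her tally. Then each $v_i(s)$ is replaced by $\min\{v_i(s),\max_{a_i}Q_i(s,a_i,q_{-i}(s))\}$.
5. The state $s_{t+1}$ is drawn. If $k=N_j$, both tallies at $s$ are halved. If $k=N_j$, or if the number of transitions from $s$ to $s_{t+1}$ is now a checkpoint, both matrices are *refreshed*: $Q_i(s,\cdot):=U_i[v_i](s,\cdot)$.

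In this version only player $-i$ needs $Z_i$, and she can toss the coin privately. No communication is required.

Let $e_t=v_1+v_2$ at the end of round $t$, with $e_0\equiv2$. For the $k$th visit to a given state $s$, we use the following notation:

- $b^k$ and $Q_i^k$ are the best responses and matrices of Step 1;
- $q^k$ is the pair of empirical distributions after Step 4;
- $\hat e^k$ is the vector $e$ at the latest earlier refresh of $s$, or $e_0$ if there was none.

Then
$$Q_1^k(a)+Q_2^k(a)=\gamma P(s,a)\hat e^k,\tag{3}$$
so the players do not in general face a zero-sum matrix game. Define
$$G_k(s)=\sum_i\max_{a_i}Q_i^k(a_i,q_{-i}^k).$$

**Lemma 1.** *However the actions in Step 3 are chosen, all entries of $v_i$ and $Q_i$ are nonincreasing and lie in $[-1,1]$, and $v_i\ge v_i^*$. If $n_t(s)=n\ge1$, then*
$$0\le e_t(s)\le G_n(s),\qquad\mathrm{gap}_s(q^n)\le G_n(s)\le2.$$

*Proof:* The estimates $v_i$ cannot increase, and $Q_i(s,\cdot)=U_i[v'](s,\cdot)$ for the value $v'$ of $v_i$ at the last refresh. Inductively $v'\ge v_i^*$, so $Q_i\ge U_i[v_i^*]$. A best response to any belief therefore has value at least $v_i^*(s)$, and Step 4 preserves $v_i\ge v_i^*$. The displayed inequalities follow from Step 4 and the definitions. ∎

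The number $e_t(s)$ has a strategic meaning. Let $\bar q_{-i}(s)$ be the value of $q_{-i}(s)$ when $v_i(s)$ last decreased, and let it be arbitrary if no decrease has occurred. Monotonicity gives $v_i(s)\ge\max_{a_i}U_i[v_i](s,a_i,\bar q_{-i}(s))$ at every state, so $\bar q_{-i}$ holds player $i$ to $v_i$. Hence $\bar q$ is an $e_t(s)$-equilibrium of the whole game started at $s$, even against deviations into unvisited states.

Call visit $k$ *irregular* if Step 4 changes the pair of best responses or Step 5 includes a refresh. After a regular visit, $(b^{k+1},Q^{k+1})=(b^k,Q^k)$. For $k\le n$ and $j=j(n)$, put
$$W_n=\sum_{k\le n}2^{j(k)-j}\rho_{j(k)},\qquad\omega_{n,k}=2^{j(k)-j}\rho_{j(k)}/W_n.$$
We have $W_n\le2\ell_j$. If $j\ge2$, then also $W_n\ge\ell_j/8$, so
$$\omega_{n,k}\le8\cdot2^{j(k)-j}\rho_{j(k)}/\ell_j\le8\cdot2^{j(k)-j}/L_{j(k)}.\tag{4}$$

**Lemma 2.** *Let the actions in Step 3 follow any nonanticipating rule. For $\delta\in(0,1)$, put*
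$$\Lambda_n=\log(4|S|n/\delta),\quad B_n=\sqrt{m^3|S|H}\,\Lambda_n,\quad\theta_n=B_n\sqrt{\ell_{j(n)}}+B_n^2.$$
*With probability at least $1-\delta/2$, the following hold for every state $s$ and every visit $n$ that takes place.*

*(a) Each block contains at most $C\theta_n$ irregular visits $k\le n$. During visit $n$, $\|Z_i(s)\|_1\le\ell_{j(n)}+C\theta_n$.*

*(b) We have*
$$G_n(s)\le\gamma\sum_{k\le n}\omega_{n,k}P(s,b^k)\hat e^k+\frac{CB_n}{\sqrt{\ell_{j(n)}}}.\tag{5}$$

The proof is in the Appendix.

### C. Weak Convergence

**Theorem 1.** *Let $\rho_j=1/2$ and $L_j=2\lceil(1+\eta)^j/\eta\rceil$. In every finite discounted two-player zero-sum stochastic game, with probability at least $1-\delta$, for all $t$ and $s$ with $n=n_t(s)\ge1$,*
$$\max\{\mathrm{gap}_s(q^n),\,e_t(s)\}\le C|S|m^{3/2}H^{5/2}\,\frac{\log(4|S|n/\delta)}{\sqrt n}.$$

*Proof:* Work on the event of Lemma 2. We have $2(1+\eta)^j/\eta\le L_j\le2(1+\eta)^{j+1}/\eta$, and hence $\ell_{j(k)}\ge ck/H$. The last term of (5) at visit $k$ is therefore at most $D_k/\sqrt k$, where
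$$D_k=C_0\sqrt{m^3|S|}\,H\Lambda_k$$
and $C_0$ is a large absolute constant.

Fix $n$, and put $\varepsilon=2\sqrt{|S|H^3}\,D_n/\sqrt n$. By Lemma 1, it suffices to prove $G_n(s)\le C\varepsilon$. We may assume $\varepsilon\le2$, which forces $j(n)\ge2$.

Let $\varphi(x)=(x-\varepsilon)^+$, applied entrywise to vectors, and let $x_k(s)=P(s,b^k)\varphi(\hat e^k)$. By (5),
$$\varphi(G_k(s))\le\gamma\sum_{l\le k}\omega_{k,l}x_l(s)+r_k,\qquad r_k=(D_k/\sqrt k-\varepsilon/H)^+.\tag{6}$$
For $k\ge n$ we have $D_k/\sqrt k\le2D_n/\sqrt n$, so $r_k=0$. For a finite horizon $T$, we compare
$$Y=\sum_{t\le T}\varphi(e_{t-1}(s_t))\qquad\text{and}\qquad\hat Y=\sum_s\sum_{k\le n_T(s)}x_k(s).$$

*Bounding $Y$.* Let $j_0=\lceil\log_2(1/\eta)\rceil$. The first $j_0$ blocks contain at most $CH^2$ visits. For $j\ge j_0$,
$$\sum_{h=0}^{j-1}2^{-h}L_{j-h}\ge L_{j+1}\sum_{h=0}^{j-1}2^{-h}\big(1-(h+2)\eta\big)\ge2(1-4\eta)L_{j+1}.$$
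Thus $L_{j+1}\omega_{N_j,k}\le2^{j(k)-j-1}/(1-4\eta)$. Summed over $j\ge j(k)$, these bounds give $1/(1-4\eta)$. Also,
$$\sum_jL_{j+1}r_{N_j}\le2\int_0^\infty(D_n/\sqrt x-\varepsilon/H)^+dx=2HD_n^2/\varepsilon.$$
By Lemma 1, a visit to $s$ in block $j+1$ contributes at most $\varphi(G_{N_j}(s))$ to $Y$. So (6) yields
$$Y\le\frac{\gamma}{1-4\eta}\hat Y+C|S|\big(H^2+HD_n^2/\varepsilon\big).\tag{7}$$

*Bounding $\hat Y$.* If round $t$ is visit $k$ to $s$, put $\xi_t=\varphi(\hat e^k(s_{t+1}))$. Since $a(t)=b^k$, its conditional mean is $x_k(s)$. By (2), outside an event of probability $\delta/(4n^2)$,
$$(1-\eta)\hat Y\le\sum_{t\le T}\xi_t+CH\Lambda_n\quad\text{for all }T.\tag{8}$$
These probabilities sum over $n$ to less than $\delta/2$.

Fix $(s,s')$, and list the rounds $t\le T$ with a transition from $s$ to $s'$. Let $y_l$ be $\varphi(e_t(s'))$ at the $l$th such round. This sequence is nonincreasing. For $l\ge2$, the corresponding $\xi_t$ is at most $y_\nu$, where $\nu$ is the largest checkpoint below $l$. Moreover, $l\le(1+\eta)\nu+1$.

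Consequently, if exactly $M$ of the $y_l$ exceed a level $z$, then at most $(1+\eta)M+1$ of these $\xi_t$ do. Integrating over $z\in[0,2]$ and summing over $(s,s')$ gives
$$\sum_{t\le T}\xi_t\le(1+\eta)(Y+2)+2|S|^2.\tag{9}$$

Our choice of $\eta$ ensures that $1-\eta-\gamma(1+\eta)/(1-4\eta)\ge1/(2H)$. Since $\varepsilon\le2$, the term $|S|HD_n^2/\varepsilon$ dominates the other additive terms in (7)–(9). Hence, for every $T$,
$$\hat Y\le C|S|H^2D_n^2/\varepsilon\le Cn\varepsilon/H.$$
Finally, $\omega_{n,k}\le CH/n$ by (4). Inequality (6) at $k=n$ now gives $G_n(s)\le C\varepsilon$. ∎

## III. Strong Convergence in Stochastic Games

We now replace Step 3 by the resampling rule of [2].

3′. If $X=1$, the player on turn plays $b_i$. In every other case, a player draws her action independently from her own empirical distribution $q_i(s)$.

The player on turn tosses the coin. As in [3], her action carries a flag showing the outcome, so both players can maintain both tallies. Given the past, the two actions are independent. The player on turn uses $g_i(t)=(1-\rho_j)q_i(s)+\rho_jb_i$, and the other player uses her empirical distribution. We take
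$$L_j=2\big\lceil e^{(\log j)^2}\big\rceil,\qquad\rho_j=\tfrac12L_j^{-1/3}.\tag{10}$$

This schedule meets the requirements of Section II-B. For large $j$, the blocks with indices in $[j-j/\log j,\,j]$ have lengths within a constant factor of each other. Also $N_j\le jL_j$. Thus
$$L_{j+1}/L_j\to1,\qquad N_j=L_j^{1+o(1)},\qquad L_j/N_{j-1}=O(\log j/j).\tag{11}$$

Almost surely, the event of Lemma 2 holds for some $\delta>0$. With a random constant $C$ and $j=j(n)$, we then have $\theta_n\le CL_j^{1/3}\log L_j$ and
$$G_n(s)\le\gamma\sum_{k\le n}\omega_{n,k}P(s,b^k)\hat e^k+CL_j^{-1/3}\log L_j.\tag{12}$$

The proof of Theorem 1 no longer applies. The errors in (12) travel along the best responses $b^k$, whereas the state now moves mostly according to $q_1\times q_2$. Lemmas 4 and 5 in the Appendix bridge this mismatch.

### A. Main Result

**Theorem 2.** *Consider any finite discounted two-player zero-sum stochastic game, played with Step 3′ and schedule (10). Almost surely, for every $\kappa\in(0,1/3)$ there is a finite $C$, depending on $\kappa$, the game and the sample path, such that*
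$$d(g(t),NE(s_t))\le C\,n_t(s_t)^{-\kappa}\quad\text{for all }t.$$
*In particular, play converges strongly, and $\frac1T\sum_{t\le T}d(g(t),NE(s_t))=O(T^{-\kappa})$ a.s.*

*Proof:* Constants in this proof may depend on $\kappa$, the game and the sample path. By Lemma 5, $e_t(s')\le C(1+n_t(s'))^{-\kappa}$ for all $t$ and $s'$.

Fix $s$, and let $F_k(s')$ count the transitions from $s$ to $s'$ before the $k$th visit to $s$. If $F_k(s')\ge1$, a refresh occurred when this count reached a checkpoint $\nu>F_k(s')/2$. By then $s'$ had been visited at least $\nu-1$ times. Therefore
$$\hat e^k(s')\le C(1+F_k(s'))^{-\kappa}.\tag{13}$$

Fix a pair $a$ and a state $s'$ with $P(s'|s,a)>0$. In a block of length $L$, list the visits at which $b^k=a$. If the block is late enough and $l\ge L^{2/3}\log L$, Lemma 4 shows that $F_k(s')\ge cl^3/L^2$ at the $(l+1)$st listed visit. By (13), the sum of $\hat e^k(s')$ over the listed visits is at most
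$$CL^{2/3}\log L+C\sum_{l=1}^L(l^3/L^2)^{-\kappa}\le CL^{1-\kappa},$$
because $3\kappa<1$. Enlarging $C$ covers the finitely many early blocks.

Sum over $a$ and $s'$, and use (4), (11) and (12). For $j=j(n)\ge2$, this gives
$$G_n(s)\le C\sum_{h\le j}2^{h-j}L_h^{-\kappa}+CL_j^{-1/3}\log L_j\le CL_j^{-\kappa}.$$

At visit $n$, the profile $g(t)$ is within $2\rho_j$ of $q^{n-1}$. Lemma 1 and (1) give $d(g(t),NE(s_t))\le CL_j^{-\kappa}$. Since $L_j=n^{1-o(1)}$ and $\kappa<1/3$ was arbitrary, the first claim follows. The other two follow because each value of $n_t(s_t)$ occurs in at most $|S|$ rounds. ∎

The exponent $1/3$ is exact for this rule. In matching pennies, $q_1$ tends to the unique equilibrium strategy, which is uniform. Player 1 uses $q_1$ at an even visit and $q_1+\rho_j(b_1-q_1)$ at the next. For large $n$, one of these is at distance at least $cn^{-1/3}$ from equilibrium.

### B. Unknown Payoffs and Transitions

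Suppose now that $u_i$ and $P$ are unknown, and that each player observes her stage payoffs. Fix $\delta\in(0,1)$. Put $\chi(0)=2$, and for $l\ge1$ put
$$\chi(l)=\min\Big\{2,\sqrt{2\big(|S|+\log(2|S|m^2l^2/\delta)\big)/l}\Big\}.$$
Start from $Q_i\equiv1$. Refresh $s$ also whenever the number of plays of $a(t)$ at $s$ reaches a checkpoint. At a refresh, for each pair $a$ that has been played $l\ge1$ times at $s$, set
$$Q_i(s,a):=\min\big\{Q_i(s,a),\ (1-\gamma)u_i(s,a)+\gamma\hat P(s,a)v_i+\chi(l)\big\},$$
where $\hat P$ is the empirical transition law.

**Theorem 3.** *With this modification, the bound of Theorem 1 holds with $m^{5/2}$ in place of $m^{3/2}$, with probability at least $1-2\delta$. Under Step 3′ and (10), the conclusions of Theorem 2 hold with probability at least $1-\delta$.*

*Proof:* The entries of $v_i$ and $Q_i$ are still nonincreasing and in $[-1,1]$. Apply Hoeffding's inequality to each subset of $S$. With probability at least $1-\delta$, it gives $\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1\le\chi(l)$ for all $s,a,l$.

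On this event $Q_i\ge U_i[v_i]$, so Lemma 1 holds. Identity (3) becomes
$$0\le Q_1^k(a)+Q_2^k(a)\le\gamma P(s,a)\hat e^k+4\chi(l_k(a)).$$
Here $l_k(a)$ is the number of plays of $a$ at the last refresh, which is at least half the current number. The extra refreshes replace $B_n$ by $mB_n$ in Lemma 2. It remains to absorb the new term $4\sum_k\omega_{n,k}\chi(l_k(b^k))$ in (5), and we may assume $j(n)\ge2$.

Under Step 3, $b^k$ is the pair actually played. Since $\chi(l)\le C\sqrt{m|S|\Lambda_n/(l+1)}$ for $l\le n$, Cauchy–Schwarz gives
$$\sum_{k\le n}\chi(l_k(b^k))\le C\sqrt{m^3|S|\Lambda_nn}.$$
As $\omega_{n,k}\le CH/n$, the new term is $O(D_n/\sqrt n)$. The proof of Theorem 1 applies with $D_k$ multiplied by $Cm$.

Under Step 3′, the proof of Lemma 4 is unchanged. That lemma bounds the sum of $\chi(l_k(b^k))$ over a block of length $L$ by
$$CL^{2/3}\log L+C\sum_{l\ge L^{2/3}}\sqrt{L^2\log L/l^3}\le CL^{2/3}\log L,$$
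with a random constant. By (4) and (11), inequality (12) still holds. The proofs of Lemma 5 and Theorem 2 then apply unchanged. ∎

## IV. Conclusions

Resampling one's own best responses was introduced in [2] to make behavior settle down. In discounted zero-sum stochastic games, when combined with optimistic values and slow forgetting, it also supplies enough exploration. Period-by-period strategies converge with exponent $1/3$ for any transition structure. When only weak convergence is required, exact best responses with random recording achieve exponent $1/2$, up to a logarithm, with polynomial constants.

We do not know whether the constant in Theorem 2 can be made polynomial, or whether the same exponents hold without forgetting or under arbitrary tie-breaking.

## V. Appendix

### A. Intermediate Results

**Lemma 3.** *Fix any matrices $Q_1,Q_2$, initial tallies $z_0$, and a sequence $i_1,\dots,i_L$ of players. Let $X_1,\dots,X_L$ be independent coins with mean $\rho\le1/2$. At step $k$, if $X_k=1$, add the first best response of $i_k$ to her tally. With probability at least $1-\delta$, the pair of best responses changes at most*
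$$Cm\big(\sqrt{\rho L\Lambda}+\Lambda\big)$$
*times, where $\Lambda=m\log(L+1)+\log(2/\delta)$.*

*Proof:* For any $z\in\mathbb R^{A_1}\times\mathbb R^{A_2}$, let $b_i(z)$ be the first maximizer of $Q_i$ against the opponent's component of $z$. Let $T_i$ add $b_i(z)$ to player $i$'s component. Since $b_i$ does not depend on that component, $T_i$ is a bijection. The process is $z_k=T_{i_k}^{X_k}z_{k-1}$.

At step $k$, write $i=i_k$. Let $f_k(z)\in[0,m]$ count the actions of player $-i$ that earn strictly less than $b_{-i}(z)$ against $b_i(z)$. The step leaves $b_i$ unchanged. If it changes $b_{-i}$, the new response earns strictly more against $b_i$ than the old one, because ties are broken in a fixed order.

The indicator of a change is therefore at most $\Delta_k=f_k(z_k)-f_k(z_{k-1})$. Since $\Delta_k=0$ when $X_k=0$,
$$(1-\rho)\sum_k\Delta_k=\sum_k(X_k-\rho)f_k(z_k)-\sum_k(X_k-\rho)f_k(z_{k-1}).\tag{14}$$
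The last sum is a martingale.

For the first sum on the right, fix $y\in z_0+\{0,\dots,L\}^m$. Define $z_L^y=y$ and $z_{k-1}^y=T_{i_k}^{-X_k}z_k^y$. Then $z_k^y$ depends only on $X_{k+1},\dots,X_L$. Hence $\sum_k(X_k-\rho)f_k(z_k^y)$ is a martingale when summed from $k=L$ downward. On the event $z_L=y$, it equals the first sum on the right of (14).

Each of these $(L+1)^m+1$ martingales has increments bounded by $m$ and total conditional variance at most $m^2\rho L$. Freedman's inequality and a union bound finish the proof. ∎

*Proof of Lemma 2:* Draw the coins of each state in advance. For a state $s$ and indices $k\le k'$ in one block, start the process of Lemma 3 from the actual tallies at the beginning of visit $k$. Freeze the matrices $Q^k$, and use the coins of visits $k,\dots,k'$. These coins are independent of the starting configuration. The frozen process agrees with the actual one until the next refresh. Apply Lemma 3 to all triples $(s,k,k')$, with failure probability $\delta/(16|S|k'^3)$ for each.

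Refreshes cut the visits $k\le n$ of any block into at most $J\le C|S|H\Lambda_n$ segments. Put $j=j(n)$. By Cauchy–Schwarz, the number of irregular visits among them is at most
$$J+Cm\big(\sqrt{J\ell_jm\Lambda_n}+Jm\Lambda_n\big)\le C\theta_n.$$

Let $i_k$ be the player on turn at visit $k$, and let $X_k$ be the coin. For each player $i$ and each initial part of a block, apply Freedman's inequality in both directions to
$$\sum_{k:\,i_k=i}(X_k-\rho_{j(k)})\qquad\text{and}\qquad\sum_{k:\,i_k=i}(X_k-\rho_{j(k)})Q_{-i}^k(b^k).$$
Visits that never occur contribute zero. By a union bound, outside an event of probability $\delta/4$, every such sum ending by visit $n$ is $O(\theta_n)$, for all $s$ and $n$.

Now consider $\Psi=\sum_i\max_{a_i}Q_i(s,a_i,Z_{-i}(s))$. Initially $\Psi\le2$. A refresh cannot increase it, and halving the tallies halves it. Step 4 adds $X_kQ_{-i_k}^k(b^k)$ at a regular visit, and at most $2$ more than this at an irregular one. Errors from block $h$ carry weight $2^{h-j}$, and these weights sum to at most $2$. So after Step 4 of visit $n$,
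$$\Psi\le\sum_{k\le n}2^{j(k)-j}\rho_{j(k)}Q_{-i_k}^k(b^k)+C\theta_n.$$

Pair each odd visit with the next one, which lies in the same block. Unless the odd visit is irregular, the two share their matrices and best responses. Hence
$$\Psi\le\frac{W_n}2\sum_{k\le n}\omega_{n,k}(Q_1^k+Q_2^k)(b^k)+C\theta_n.$$
The same pairing gives $\|Z_i(s)\|_1=W_n/2+O(\theta_n)$. This completes (a), and it shows that $\Psi=W_nG_n(s)/2+O(\theta_n)$.

If $j\ge2$ and $B_n^2\le\ell_j$, divide by $W_n/2\ge\ell_j/16$ and use (3) to obtain (5). Otherwise $B_n/\sqrt{\ell_j}\ge c$, and (5) follows from $G_n\le2$. ∎

The last two lemmas concern Step 3′ with schedule (10). Their constants may depend on the game and the sample path.

**Lemma 4.** *Almost surely, the following holds for all large $j$. Let $P(s'|s,a)>0$, and let $I$ be an interval of visits to $s$ within block $j$. Suppose that $b^k=a$ at $M\ge L_j^{2/3}\log L_j$ visits in $I$. Then there are at least $cM^3/L_j^2$ visits in $I$ at which $a$ is played and the next state is $s'$.*

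*Proof:* Consider the events "$a_i$ is added to $Z_i(s)$" and "$a$ is played and the next state is $s'$". Apply (2) to their indicators on every interval of block $j$, with $\lambda=1/2$ and $\delta=L_j^{-4}$. By Borel–Cantelli, a.s. for all large $j$, each such count is at least half the sum of its conditional probabilities, minus $8\log L_j$.

Let $I'$ be the shortest initial part of $I$ containing $\lceil M/2\rceil$ visits with $b^k=a$. By Lemma 2(a), these visits form at most $CL_j^{1/3}\log L_j=o(M)$ runs of consecutive visits. Turns alternate, so each player is on turn at $M/5$ or more of them. Hence $a_i$ is added to $Z_i(s)$ at least $\rho_jM/20$ times during $I'$.

Tallies are not halved inside a block, and $\|Z_i(s)\|_1\le C\rho_jL_j$ by Lemma 2(a). So throughout $I\setminus I'$, each $q_i(s)$ gives $a_i$ probability at least $cM/L_j$.

The interval $I\setminus I'$ has at least $\lfloor M/2\rfloor$ visits. At each of them, the required event has conditional probability at least
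$$(1-\rho_j)(cM/L_j)^2P(s'|s,a).$$
These probabilities sum to at least $cM^3/L_j^2\ge c\log^3L_j$, which dominates the loss of $8\log L_j$. ∎

**Lemma 5.** *Almost surely, for every $\kappa\in(0,1/3)$ there is a finite $C$ such that $e_t(s)\le C(1+n_t(s))^{-\kappa}$ for all $t$ and $s$.*

*Proof:* Each use of Lemma 4 loses a constant factor, and iterating such losses would spoil the exponent. We avoid this by dividing time into phases, within which errors pass through at most $|S|$ states.

Fix $\zeta\in(0,1)$ and $\beta=(1+\gamma)/2$. Let $\varepsilon=2\beta^K$ for a large integer $K$, and fix a horizon $T$. Constants may depend on $\zeta$, but not on $K$ or $T$. All $o(\cdot)$ terms refer to $K\to\infty$ and are uniform in $T$.

Let the *level* $E_t(s)$ be the least of $2,2\beta,\dots,2\beta^K$ that is at least $e_t(s)$. Call $s$ *unsettled* at time $t$ if $E_t(s)>\varepsilon$. In that case $e_t(s)>\beta E_t(s)$. Put
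$$\Phi=\max\{n_t(s)E_t(s)^3:\ 0\le t\le T,\ s\text{ unsettled at }t\}.$$
A *phase* is a maximal interval of rounds in $\{1,\dots,T\}$ on which the vector $E_t$ is constant. By monotonicity, there are at most $|S|K+1$ phases.

Fix a phase, with level vector $E$ and visit counts $x(\cdot)$. Let $s$ be unsettled in this phase. Call block $j$ of $s$ *long* if $L_jE(s)^3\ge\varepsilon^{-\zeta}$, and *short* otherwise.

*Short blocks.* These have $L_j\le\varepsilon^{-4}$, so by (10) there are at most $\varepsilon^{-\zeta}$ of them for large $K$. They contain at most $E(s)^{-3}\varepsilon^{-2\zeta}$ visits in total.

*Long blocks.* These have $j\ge e^{c\sqrt K}$. Since $L^{-1/3}\log L$ is eventually decreasing, they also satisfy
$$L_j^{-1/3}\log L_j\le4E(s)\varepsilon^{\zeta/3}\log(1/\varepsilon)=o(E(s)).\tag{15}$$

Consider a group of $2K$ consecutive long blocks lying entirely in the phase, and let $n$ be its last visit. The first block ends with a refresh, so $\hat e^k\le E$ in the remaining blocks. By (4), all earlier visits have total weight at most $C2^{-2K}\le C\varepsilon^2=o(E(s))$. Lemma 1, (12) and (15) now give
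$$\beta E(s)\le\gamma E(s)+o(E(s))+\sum_{k\text{ in the group}}\omega_{n,k}\sum_{s':\,E(s')>E(s)}P(s'|s,b^k)E(s').$$

Since $\beta>\gamma$, the double sum is at least $cE(s)$. By (4), we can find a block $h$ of the group, a pair $a$, and a state $s'$ such that $E(s')>E(s)$, $P(s'|s,a)>0$, and $b^k=a$ at
$$M\ge cL_hE(s)/E(s')$$
visits of block $h$.

By (15) and $E(s')\le2$, Lemma 4 applies. It yields at least $cL_hE(s)^3/E(s')^3$ transitions to $s'$ within the group. The blocks of the group have comparable lengths, because their indices are at least $e^{c\sqrt K}$. So the group has at most $CKL_h$ visits.

*Counting visits in a phase.* Divide the long blocks lying entirely in the phase into such groups. Including partial blocks, at most $2K+1$ long blocks meeting the phase are left over. By (11), each leftover block $j$ satisfies
$$L_jE(s)^3\le\tau N_{j-1}E(s)^3\le\tau\Phi,\qquad\text{where }\tau=e^{-c\sqrt K}.$$
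Every transition made in the phase, except the last, is followed by a visit in the phase. Altogether,
$$x(s)E(s)^3\le\varepsilon^{-2\zeta}+CK\Big(\tau\Phi+1+\sum_{s':\,E(s')>E(s)}x(s')E(s')^3\Big).$$

The states in the last sum are unsettled and have strictly higher levels. At most $|S|$ distinct levels occur in the phase. Induction from the highest level downward gives
$$x(s)E(s)^3\le(CK)^{|S|}\big(\varepsilon^{-2\zeta}+\tau\Phi\big).$$

*Summing over phases.* Levels never increase, so
$$\Phi\le(CK)^{|S|+1}\big(\varepsilon^{-2\zeta}+\tau\Phi\big).$$
Since $(CK)^{|S|+1}\tau\to0$, we obtain $\Phi\le\varepsilon^{-3\zeta}$ for all large $K$, uniformly in $T$. Thus $n_t(s)>\varepsilon^{-3-3\zeta}$ implies $e_t(s)\le\varepsilon$. Letting $K$ vary proves the lemma with $\kappa=1/(3+3\zeta)$, and $\zeta$ can be arbitrarily small. ∎

## References

[1] G. W. Brown, "Iterative solution of games by fictitious play," in *Activity Analysis of Production and Allocation*, Wiley, 1951.

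[2] B. Swenson, S. Kar, and J. Xavier, "Strong convergence to mixed equilibria in fictitious play," in *Proc. CISS*, 2014.

[3] B. Swenson, S. Kar, and J. Xavier, "From weak learning to strong learning in fictitious play type algorithms," arXiv:1504.04920, 2015.

[4] L. S. Shapley, "Stochastic games," *Proc. Natl. Acad. Sci.*, vol. 39, 1953.

[5] O. J. Vrieze and S. H. Tijs, "Fictitious play applied to sequences of games and discounted stochastic games," *Int. J. Game Theory*, vol. 11, 1982.

[6] D. S. Leslie, S. Perkins, and Z. Xu, "Best-response dynamics in zero-sum stochastic games," *J. Econ. Theory*, vol. 189, 2020.

[7] L. Baudin and R. Laraki, "Smooth fictitious play in stochastic games with perturbed payoffs and unknown transitions," in *Proc. NeurIPS*, 2022.

[8] M. O. Sayin, F. Parise, and A. Ozdaglar, "Fictitious play in zero-sum stochastic games," *SIAM J. Control Optim.*, vol. 60, 2022.

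[9] C. Daskalakis and Q. Pan, "A counter-example to Karlin's strong conjecture for fictitious play," in *Proc. FOCS*, 2014.

[10] Y. Wang, "Tie-breaking agnostic lower bound for fictitious play," preprint, 2025.

[11] J. Abernethy, J. Lazarsfeld, and A. Wibisono, "Arbitrarily slow polynomial convergence of fictitious play," arXiv:2610.08768, 2026.

[12] Z. Chen, K. Zhang, E. Mazumdar, A. Ozdaglar, and A. Wierman, "A finite-sample analysis of payoff-based independent learning in zero-sum stochastic games," in *Proc. NeurIPS*, 2023.

[13] Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng, "Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback," in *Proc. NeurIPS*, 2023.

[14] Y. Zhang, "Fast last-iterate convergence in zero-sum Markov games with bandit feedback," arXiv:2610.05968, 2026.

[15] C. Jin, Q. Liu, Y. Wang, and T. Yu, "V-learning: A simple, efficient, decentralized algorithm for multiagent RL," arXiv:2110.14555, 2021.

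[16] T. Jaksch, R. Ortner, and P. Auer, "Near-optimal regret bounds for reinforcement learning," *J. Mach. Learn. Res.*, vol. 11, 2010.

[17] T. J. Lyons and W. Zheng, "A crossing estimate for the canonical process on a Dirichlet space and a tightness result," *Astérisque*, vol. 157–158, 1988.

[18] P. Mathieu, "Carne–Varopoulos bounds for centered random walks," *Ann. Probab.*, vol. 34, 2006.

[19] Z. Li and A. Tewari, "Sampled fictitious play is Hannan consistent," *Games Econ. Behav.*, vol. 109, 2018.

[20] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Natl. Bur. Stand.*, vol. 49, 1952.

[21] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.
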